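# The conditioning of the non-uniform discrete cosine transform at Legendre nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix that evaluates a degree $N-1$ Chebyshev expansion at the $N$ Legendre nodes is shown to have 2-norm condition number $(4/\pi^2)\log N+O(1)$. An asymptotic formula is given for all but the largest $\lceil\log N\rceil$ of its singular values. The logarithm appears because, near the ends of the interval, a Legendre grid is displaced from a Chebyshev grid by about a quarter of the spacing, which is the threshold in Kadec's theorem. The worst case at that threshold is also determined. Over all $N$-point grids displaced by at most a quarter of the spacing, the largest norm of the inverse of the normalized Fourier or cosine matrix is $(4\sqrt2/\pi^2+o(1))\log N$. This is asymptotically twice the value for the Legendre grid.

*Keywords:* discrete Legendre transform; Chebyshev polynomials; condition number; Kadec's 1/4 theorem.

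## 1. Introduction

Let $x_0^{leg}>\dots>x_{N-1}^{leg}$ be the roots of the Legendre polynomial $P_N$. The non-uniform discrete cosine transform (NDCT) of Hale & Townsend (2016) takes Chebyshev coefficients $c_0,\dots,c_{N-1}$ to the values
$$\sum_{m=0}^{N-1}c_mT_m(x_k^{leg}),\qquad 0\le k\le N-1 .$$
Its matrix, $\mathbf T_N(\underline x^{leg})$, is one of the two factors in their fast discrete Legendre transform. They apply it in $O(N\log N)$ operations by treating it as a perturbed discrete cosine transform (DCT). The DCT has condition number $\sqrt2$ for all $N\ge2$. This paper asks how much of that conditioning survives the perturbation.

The question turns out to be a borderline one. Describe a grid by
$$x_k=\cos\frac{(k+\frac12+\delta_k)\pi}{N},\qquad 0\le k\le N-1,\tag{1.1}$$
so that $\delta_k=0$ gives the Chebyshev points. Discrete versions of the theorem of Kadec (1964) give a bounded condition number when $|\delta_k|\le\alpha<1/4$ (Marzo & Seip, 2009; Yu & Townsend, 2023). The Legendre angles are close to $(k+\frac34)\pi/(N+\frac12)$, for which $\delta_k=(N-1-2k)/(4N+2)$ runs from nearly $1/4$ to nearly $-1/4$. Moreover, $\pm(k+\frac34)$ is the very sequence, due to Levinson (1940), that shows Kadec's constant to be best possible.

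We prove that
$$\kappa_2\big(\mathbf T_N(\underline x^{leg})\big)=\frac4{\pi^2}\log N+O(1).$$
We also show that, for $j\le N-\log N$, the $j$th smallest singular value of $\sqrt{2/N}\,\mathbf T_N(\underline x^{leg})$ is asymptotic to
$$\left(1-\operatorname{sech}\frac{\pi^2(\lceil j/2\rceil-\frac12)}{\log N}\right)^{1/2}.$$
We then compare the Legendre grid with all grids that satisfy $|\delta_k|\le1/4$. For these we obtain an endpoint form of Kadec's theorem with the exact constant,
$$\max_{|\delta_k|\le1/4}\Big\|\big(\sqrt{2/N}\,\mathbf T_N(\underline x)\big)^{-1}\Big\|=\Big(\frac{4\sqrt2}{\pi^2}+o(1)\Big)\log N ,$$
and the same formula for the non-uniform discrete Fourier transform. The upper bound comes from an inequality for each individual grid in terms of its barycentric weights.

Several earlier results are related. Gautschi (1983) studied the conditioning of matrices of orthogonal polynomials, in particular at their own Gauss nodes. That the NDCT is not uniformly well conditioned can be read off from the criterion of Nevai (1984) for weighted mean convergence of Lagrange interpolation, which gives no rate. For general perturbed grids, the lower bound $\cos\pi\alpha-\sin\pi\alpha$ of Yu & Townsend (2023) on the smallest singular value vanishes at $\alpha=1/4$. For $1/4\le\alpha<1/2$, Chen, Lin & Zhang (2026) bound the inverse by nearly the growth $N^{4\alpha-1}$ that Austin & Trefethen (2017) conjectured for $\alpha>1/4$. That work concerns the order of growth. We know of no earlier exact constant at $\alpha=1/4$, and no earlier asymptotics for the singular values of the NDCT.

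Two of our tools are borrowed. Passing to a convolution on an interval of logarithmic length is familiar from finite Hilbert matrices (de Bruijn & Wilf, 1962). Studying the node polynomial slightly off the unit circle with the method of Helson & Szegő (1960) follows Hruščëv, Nikol'skii & Pavlov (1981) and Chui & Zhong (1999). The task here is to do this without losing a constant factor.

Section 2 treats the Legendre grid and Section 3 treats general grids. We write $D_{\underline v}$ for the diagonal matrix formed from $\underline v$, and $\widehat{\mathbf T}(\underline x)=\sqrt{2/N}\,\mathbf T_N(\underline x)$. The 2-norm is $\|\cdot\|$, the Hilbert–Schmidt norm is $\|\cdot\|_{HS}$, and $s_j(\cdot)$ is the $j$th largest singular value. The relation $a\asymp b$ means that $a/b$ lies between positive constants. The letter $C$ denotes an absolute constant, and subscripts on it show any dependence on parameters.

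## 2. Singular values at Legendre nodes

The coefficient norm is essentially a Chebyshev-weighted integral, and the NDCT samples its integrand at the nodes of a Gauss rule. We compute the error of that rule exactly and then compare it with two operators whose singular values are explicit. In this section $\widehat{\mathbf T}=\widehat{\mathbf T}(\underline x^{leg})$, we drop the superscript from the nodes, and $N$ is large.

### 2.1 Nodes and weights

Write $x_k=\cos\theta_k$, $\nu=N+\frac12$ and $m_k=\min(k+1,N-k)$. Hale & Townsend (2016, §2.2) show that
$$\Big|\theta_k-\frac{(k+\frac34)\pi}{\nu}\Big|\le\frac1{6\pi\nu}.\tag{2.1}$$
Hence $N\sin\theta_k\asymp m_k$ and $|\cot\theta_k|\le\nu/2$. The Gauss weights are $w_k=2/(\sin\theta_k\,P_N'(x_k))^2$.

**Lemma 2.1.** *The numbers $d_k=Nw_k/(\pi\sin\theta_k)$ satisfy $d_k=1+O(1/m_k)$, and $5/6\le d_k\le6/5$ for large $N$.*

*Proof.* The function $y=\sqrt{\sin\theta}\,P_N(\cos\theta)$ solves $y''+(\nu^2+\frac14\csc^2\theta)y=0$. So $\mathcal E=y'^2+\nu^2y^2$ satisfies
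$$|\mathcal E'|=\tfrac12|yy'|\csc^2\theta\le\frac{\mathcal E\csc^2\theta}{4\nu}.$$
We have $\mathcal E(\theta_k)=2N/(\pi d_k)$, and Stirling's formula gives
$$\mathcal E(\pi/2)=P_N'(0)^2+\nu^2P_N(0)^2=\frac{2N}\pi\big(1+O(1/N)\big).$$
Integrating from $\pi/2$ to $\theta_k$ yields $|\log d_k|\le|\cot\theta_k|/(4\nu)+O(1/N)$. Both claims follow, since $e^{1/8}<6/5$. ∎

### 2.2 An exact formula for the inverse Gram matrix

For $t>1$ let $Q_N(t)=\frac12\int_{-1}^1P_N(x)(t-x)^{-1}dx$ be the Legendre function of the second kind.

**Lemma 2.2.** *For every real polynomial $p$ of degree less than $N$,*
$$\int_{-1}^1\frac{p(x)^2\,dx}{\sqrt{1-x^2}}=\frac\pi N\sum_kd_k\,p(x_k)^2+\frac2\pi\int_{|t|>1}p(t)^2\,\frac{Q_N(|t|)}{P_N(|t|)}\,\frac{dt}{\sqrt{t^2-1}} .$$

*Proof.* Let $\mathcal R[\varphi]=\int_{-1}^1\varphi\,dx-\sum_kw_k\varphi(x_k)$. If $\varphi$ is a polynomial of degree at most $2N$ and $t>1$, then exactness of the Gauss rule gives
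$$\mathcal R\Big[\frac{\varphi(x)}{t-x}\Big]=\varphi(t)\,\mathcal R\Big[\frac1{t-x}\Big].$$
The choice $\varphi=P_N$ shows that $\mathcal R[1/(t-x)]=2Q_N(t)/P_N(t)$. Now take $\varphi(x)=p(\pm x)^2$, use the symmetry of the rule, and integrate in $t$ by means of
$$\frac1{\sqrt{1-x^2}}=\frac1\pi\int_1^\infty\Big(\frac1{t-x}+\frac1{t+x}\Big)\frac{dt}{\sqrt{t^2-1}} .$$
Positivity justifies the interchange of integrals. ∎

The remainder is simplest in the variables $x=-\tanh u$ and $t=-\coth v$, where $u,v\in\mathbb R$. Here $u=\log\tan(\theta/2)$, $dt=(t^2-1)\,dv$, and
$$\frac{1-x^2}{t-x}=K(u,v):=\tanh(u-v)-\tanh u .$$
Let $u_k$ correspond to $x_k$, and set
$$h_k=\frac{w_k}{\sin^2\theta_k},\qquad q(v)=2N\sqrt{t^2-1}\,P_N(|t|)Q_N(|t|).$$
Define $B:\mathbb R^N\to L^2(\mathbb R)$ by
$$(B\underline f)(v)=\frac{\sqrt{q(v)}}{\pi\sqrt2}\sum_k(-1)^kf_k\sqrt{h_k}\,K(u_k,v).$$

**Corollary 2.3.** *If $\underline f=\widehat{\mathbf T}\underline c$, then*
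$$\|\underline c\|^2+c_0^2=\sum_kd_kf_k^2+\|B\underline f\|^2.\tag{2.2}$$
*Equivalently, with $\underline g=\widehat{\mathbf T}^{-T}\underline e_0$,*
$$(\widehat{\mathbf T}\widehat{\mathbf T}^T)^{-1}=D_{\underline d}+B^*B-\underline g\,\underline g^T.\tag{2.3}$$

*Proof.* Apply Lemma 2.2 to $p=\sqrt{2/N}\sum_m c_mT_m$ and multiply by $N/\pi$. Since $1/P_N'(x_k)=(-1)^k\sin\theta_k\sqrt{w_k/2}$, Lagrange's formula reads
$$p(t)=\frac{P_N(t)}{\sqrt2}\sum_k(-1)^kf_k\sqrt{h_k}\,K(u_k,v).$$
This turns the remainder into $\|B\underline f\|^2$. ∎

### 2.3 Comparison with two model operators

Let $I_k$ be the image in the $u$ variable of $[(k+\frac14)\pi/\nu,(k+\frac54)\pi/\nu]$. By (2.1), $u_k\in I_k$. These intervals partition $[-L,L]$, where
$$L=\log\cot\frac{\pi}{8\nu}=\log N+O(1).$$
Let $\chi$ be the indicator function of $[-L,L]$, and put
$$\varepsilon(u)=e^{-||u|-L|/4},\qquad \tau_j=\frac{(\lceil j/2\rceil-\frac12)\pi}{L},\quad j\ge1 .$$

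**Lemma 2.4.** *For $u\in I_k$ and $v\ne0$,*
$$|I_k|+\Big|\frac{h_k}{|I_k|}-1\Big|\le C\varepsilon(u),\qquad |q(v)-\chi(v)|+\big|\sqrt{q(v)}-\chi(v)\big|\le C\varepsilon(v).$$

*Proof.* We have $du=d\theta/\sin\theta$ and $h_k=\pi d_k/(N\sin\theta_k)$. By Lemma 2.1 the first expression is therefore $O(1/m_k)$. Since $\sin\theta=\operatorname{sech}u$, we have $1/m_k\asymp e^{|u|-L}$ on $I_k$.

For the second expression, write $|t|=\cosh\eta$, so that $\tanh(\eta/2)=e^{-|v|}$, and let $y=\nu\eta$. Let $\mathrm I_0$ and $\mathrm K_0$ be the modified Bessel functions. Uniformly for $\eta>0$, the values $P_N(\cosh\eta)$ and $Q_N(\cosh\eta)$ equal $(\eta/\sinh\eta)^{1/2}(1+O(1/N))$ times $\mathrm I_0(y)$ and $\mathrm K_0(y)$, respectively (Olver *et al.*, 2010, (14.15.13)–(14.15.14)). Thus
$$q(v)=2y\,\mathrm I_0(y)\mathrm K_0(y)\big(1+O(1/N)\big).$$
If $|v|\le L$, then $y\ge e^{L-|v|}/C$ and $2y\mathrm I_0\mathrm K_0=1+O(1/y)$. If $|v|>L$, then $y\le Ce^{L-|v|}$ and $2y\mathrm I_0\mathrm K_0=O(\sqrt y)$. ∎

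The first model is integration on the two halves of $[-L,L]$. It describes the largest singular values of $B$.

**Lemma 2.5.** *Uniformly in $j$, $\;s_j(B)^2=2/(\pi\tau_j)^2+O(L)$.*

*Proof.* Let $K_1(u,v)=\operatorname{sgn}(u-v)-\operatorname{sgn}u$, so that $|K-K_1|\le2e^{-2|u-v|}+2e^{-2|u|}$. The function $u\mapsto K(u,v)K(u,v')$ has modulus at most 4 and total variation at most 16. By Lemma 2.4, both $\max_k|I_k|$ and $\sum_k\big|h_k-|I_k|\big|$ are $O(1)$. Hence, uniformly in $v$ and $v'$,
$$\sum_kh_kK(u_k,v)K(u_k,v')=\int_{-L}^LK_1(u,v)K_1(u,v')\,du+O(1).$$
Let $B_1:L^2(-L,L)\to L^2(\mathbb R)$ have kernel $\sqrt{q(v)}K_1(u,v)/(\pi\sqrt2)$. It follows that $\|BB^*-B_1B_1^*\|_{HS}=O(\int q)=O(L)$.

The kernel of $B_1^*B_1$ is $(2\pi^2)^{-1}\int q(v)K_1(u,v)K_1(u',v)\,dv$. Replacing $q$ by $\chi$ changes it by $O(1)$ pointwise, and so by $O(L)$ in the Hilbert–Schmidt norm. The new kernel is $(2/\pi^2)(L-\max(|u|,|u'|))$ when $uu'>0$, and zero otherwise. On each half of $[-L,L]$ its eigenfunctions are $\cos\tau u$ with $\cos\tau L=0$, and the eigenvalues are $2/(\pi\tau)^2$. Two applications of Weyl's inequality complete the proof. ∎

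The second model is an antiperiodic convolution. It describes the rest of the spectrum.

**Lemma 2.6.** *The non-zero singular values of $B$ are those of an operator $B_2+R+E$, where $\operatorname{rank}R\le5$, $\|E\|_{HS}=O(1)$, and*
$$s_j(B_2)=\frac1{\sqrt2\,\sinh(\pi\tau_j/2)} .$$

*Proof.* Identify $\underline f$ isometrically with the step function equal to $(-1)^kf_k|I_k|^{-1/2}$ on $I_k$. Extend $B$ by zero to the orthogonal complement of these step functions in $L^2(-L,L)$. Then $\pi\sqrt2B$ has kernel
$$\sqrt{q(v)}\,\mu(u)\big(\tanh(u_k-v)-\tanh u_k\big),\qquad \mu(u)=\sqrt{h_k/|I_k|},\quad u\in I_k .$$
We make four changes, using Lemma 2.4.

1. Remove the term containing $\tanh u_k$, which has rank one. Then replace $u_k$ by $u$. This alters the kernel by $O(\varepsilon(u)e^{-2|u-v|})$, which has bounded Hilbert–Schmidt norm.

2. Replace $\mu$ by 1. The change is $\sqrt{q(v)}(\mu(u)-1)\tanh(u-v)$. It would have rank at most two if $\tanh(u-v)$ were $\tanh(L\operatorname{sgn}u-v)$. Since $\int(\tanh(a-v)-\tanh(a'-v))^2dv\le4|a-a'|$, the difference has squared Hilbert–Schmidt norm at most $C\int\varepsilon(u)^2\big||u|-L\big|\,du=O(1)$.

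3. Replace $\sqrt q$ by $\chi$. The same argument applies with $u$ and $v$ exchanged.

4. The kernel is now $\operatorname{sgn}(u-v)+\varphi(u-v)$ on $[-L,L]^2$, where $\varphi=\tanh-\operatorname{sgn}$. Replace $\varphi(y)$ by $\sum_{m\in\mathbb Z}(-1)^m\varphi(y+2mL)$. The change is $O(e^{-2(2L-|u-v|)})$, which again has bounded Hilbert–Schmidt norm.

Call the resulting operator $\pi\sqrt2B_2$. The functions $e^{i\tau u}$ with $\cos\tau L=0$ form an orthogonal basis of eigenfunctions, with eigenvalues
$$\frac{2i}\tau+\int_{\mathbb R}\varphi(y)e^{i\tau y}dy=\frac i\tau\int_{\mathbb R}e^{i\tau y}\operatorname{sech}^2y\,dy=\frac{i\pi}{\sinh(\pi\tau/2)} .\qquad∎$$

### 2.4 Computing the condition number

**Theorem 2.7.** *Let $\sigma_1\le\dots\le\sigma_N$ be the singular values of $\sqrt{2/N}\,\mathbf T_N(\underline x^{leg})$. As $N\to\infty$, uniformly in $j$:*

1. *$\sigma_j^{-2}=2/(\pi\tau_j)^2+O(\log N)$ for $1\le j\le N$;*
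2. *$\sigma_j^2=(1-\operatorname{sech}\pi\tau_j)\big(1+O((\log N)^{-1/3})\big)$ for $1\le j\le N-\log N$;*
3. *$\sigma_N^2=2+O\big(\sqrt{(\log N)/N}\big)$.*

*The same statements hold with $\log N$ in place of $L$ in the definition of $\tau_j$.*

*Proof.* Let $D_0=\operatorname{diag}(\sqrt2,1,\dots,1)$ and $A=D_{\underline d}^{1/2}\widehat{\mathbf T}D_0^{-1}$. By (2.2) and Lemmas 2.1 and 2.5, $\|A\|\le1$ and $\|A^{-1}\|=O(L)$. The entries of $A\underline e_0$ are $\sqrt{d_k/N}$, so
$$\underline e_0^T(I-A^TA)\underline e_0=O(L/N).\tag{2.4}$$
In the semidefinite order, $(A^TA)^{-1}\le I+\|A^{-1}\|^2(I-A^TA)$. Thus $\|A^{-T}\underline e_0\|=O(1)$, and so $\|\underline g\|=O(1)$. Statement 1 now follows from (2.3) and Lemma 2.5.

For statement 3, write $\widehat{\mathbf T}^T\widehat{\mathbf T}=D_0HD_0$ with $H=A^TD_{\underline d}^{-1}A$. Then $\|H\|\le6/5$, and by Lemma 2.1 and (2.4),
$$H\underline e_0-\underline e_0=A^T(D_{\underline d}^{-1}-I)A\underline e_0-(I-A^TA)\underline e_0=O(\sqrt{L/N}).$$
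So $\widehat{\mathbf T}^T\widehat{\mathbf T}$ is within $O(\sqrt{L/N})$ of a block diagonal matrix whose blocks are the scalar 2 and a matrix of norm at most $6/5$.

For statement 2, put
$$\beta_j=(1+s_j(B_2)^2)^{1/2}=(1-\operatorname{sech}\pi\tau_j)^{-1/2},\qquad j'=\min(j,L).$$
Then $\beta_j\asymp L/j'$ and $\beta_j^2=2/(\pi\tau_j)^2+O(1)$. If $j\le L^{1/3}$, statement 1 already gives a relative error of $O(j^2/L)=O(L^{-1/3})$.

Suppose that $L^{1/3}<j\le N-\log N$, and let $\ell=\lceil j'L^{-1/3}\rceil$. For large $N$ we have $12\ell\le j\le N-\ell$. The operators $E$ and $D_{\underline d}-I$ have bounded Hilbert–Schmidt norms, so their $\ell$th singular values are $O(\ell^{-1/2})$. Weyl's inequalities, applied to (2.3) and to Lemma 2.6, give
$$\beta_{j+6\ell}-C\ell^{-1/2}\le\sigma_j^{-1}\le\beta_{j-6\ell}+C\ell^{-1/2}.$$
The function $\tau\frac{d}{d\tau}\log(1-\operatorname{sech}\pi\tau)$ is bounded, so $\beta_{j\pm6\ell}=\beta_j(1+O(\ell/j))$. The relative error is therefore $O(\ell/j+j'/(L\sqrt\ell))=O(L^{-1/3})$.

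Finally, replacing $L$ by $\log N$ multiplies $\tau_j$ by $1+O(1/L)$, and the error terms absorb this change. ∎

**Corollary 2.8.** *As $N\to\infty$,*
$$\|\widehat{\mathbf T}^{-1}\|=\frac{2\sqrt2}{\pi^2}\log N+O(1),\qquad\kappa_2\big(\mathbf T_N(\underline x^{leg})\big)=\frac4{\pi^2}\log N+O(1).$$
*For fixed $0<s<1$, the number of singular values $\sigma_j\le s$ is*
$$\frac2{\pi^2}\cosh^{-1}\Big(\frac1{1-s^2}\Big)\log N+O\big((\log N)^{2/3}\big).$$

*Proof.* Use statements 1 and 3 with $\tau_1=\pi/(2L)$, and invert statement 2. ∎

**Remark 2.9.** In exact arithmetic, conjugate gradients on the normal equations therefore inverts the NDCT to relative residual $\epsilon$ in $O(\log N\log(1/\epsilon))$ steps. On the other hand, the $\sigma_j^2$ become dense in $[0,1]$. By Markov's inequality, a residual polynomial that equals 1 at the origin and has modulus at most $1/2$ on the spectrum must have degree tending to infinity.

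## 3. Arbitrary perturbations by a quarter of the spacing

We now work on the unit circle, and reuse some letters from Section 2. A *quarter grid* consists of the points
$$z_k=e^{i\phi_k},\qquad\phi_k=\frac{2\pi(k+\delta_k)}n,\qquad|\delta_k|\le\tfrac14,\quad0\le k\le n-1 .$$
Its normalized Fourier matrix is $\mathbf F=n^{-1/2}(z_k^m)_{k,m=0}^{n-1}$. Put
$$G(z)=\prod_k(1-\bar z_kz),\qquad\varrho=\frac{\max_k|G'(z_k)|}{\min_k|G'(z_k)|}.$$
Thus $\varrho$ is the ratio of the largest barycentric weight to the smallest, in modulus. We bound $\|\mathbf F^{-1}\|$ in terms of $\varrho$ and then show that the constant is attained.

### 3.1 The node polynomial on a smaller circle

Fix parameters $5\le Y\le W$, assume $n\ge W$, and let $r=e^{-Y/n}$. Write $\langle\cdot\rangle$ for the mean over the unit circle, and $\mathcal P_r(\phi)=(1-r^2)/|1-re^{i\phi}|^2$ for the Poisson kernel. Let $t_k(\phi)$ be $n$ times the circular distance from $\phi$ to $\phi_k$. Then
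$$\mathcal P_{e^{-y/n}}(\phi-\phi_k)\asymp\frac{ny}{y^2+t_k(\phi)^2},\qquad0<y\le n.\tag{3.1}$$

Let $\delta(t)$ equal $\delta_k$ on the cell $|t-2\pi k/n|<\pi/n$, and define
$$Z(z)=i\int_0^{2\pi}\frac{e^{it}+z}{e^{it}-z}\,\delta(t)\,dt,\qquad Z(re^{i\phi})=X(\phi)+iV(\phi).$$
The condition $|\delta_k|\le1/4$ gives $|\operatorname{Im}Z|\le\pi/2$ in the unit disc, so $\operatorname{Re}e^Z\ge0$. The Schwarz–Pick lemma then gives
$$|Z'(z)|\le\frac2{1-|z|^2}.\tag{3.2}$$
As $Z(0)$ is imaginary, it follows that $|X|\le\log\frac{1+r}{1-r}\le\log n$. It also follows that $X$ varies by $O(1)$ on each cell.

**Lemma 3.1.** *For $|z|\le1$ we have $G(rz)=E(z)\,e^{(Z(rz)-Z(0))/2}$, where $E$ is analytic and $|\log E|\le C/Y$.*

*Proof.* By the maximum principle we may take $|z|=1$. With $\ell(t)=\log(1-e^{-it}rz)$,
$$\log G(rz)=\log(1-r^nz^n)+\sum_k\big(\ell(\phi_k)-\ell(2\pi k/n)\big),$$
$$\tfrac12\big(Z(rz)-Z(0)\big)=\int_0^{2\pi}\ell'(t)\delta(t)\,dt .$$
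The $k$th summand and the integral over the $k$th cell differ by at most $Cn^{-2}$ times the maximum of $|\ell''|$ on that cell. Since $|\ell''(t)|\le|e^{it}-rz|^{-2}$, these differences total at most $C\sum_{j\in\mathbb Z}(Y^2+j^2)^{-1}=O(1/Y)$. Also $r^n=e^{-Y}$. ∎

Where $\cos V$ is small, the nearby $\delta_k$ are all close to $1/4$ or all close to $-1/4$. The grid is then locally almost equally spaced, and the next lemma makes this precise. Put
$$\omega=e^{2\pi i/n},\qquad\rho_k(\phi)=\frac{ne^{X(\phi)/2}}{|G'(z_k)|}.$$

**Lemma 3.2.** *There is a constant $K=K(Y,W)>0$ such that, for $z=e^{i\phi}$,*
$$|\log\rho_k(\phi)|\le C/Y+K\cos V(\phi)\qquad\text{whenever }t_k(\phi)\le W.\tag{3.3}$$
*Moreover, for every $\phi$,*
$$\Big|\frac{G(r\omega z)}{G(rz)}-1\Big|\le C_Y\cos V(\phi).\tag{3.4}$$

*Proof.* Let $|j-k|$ denote cyclic distance. Choose $s=\pm1$ with $sV(\phi)\ge0$, and set $e_j=\frac14-s\delta_j\ge0$. Then
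$$\int_0^{2\pi}\mathcal P_r(\phi-t)\big(\tfrac14-s\delta(t)\big)\,dt=\frac\pi2-|V(\phi)|\le\frac\pi2\cos V(\phi).$$
If $t_k(\phi)\le W$, it follows from (3.1) that
$$\sum_j\frac{e_j}{(1+|j-k|)^2}\le C_{Y,W}\cos V(\phi).\tag{3.5}$$

Now consider
$$\log\frac{n|G(rz)|}{|G'(z_k)|}=\log(n|z_k-rz|)+\sum_{j\ne k}\log\frac{|z_j-rz|}{|z_j-z_k|}.$$
For all $|\delta_j|\le1/4$, the derivative of the $j$th summand with respect to $\delta_j$ has modulus at most
$$\frac{2\pi}n\,\frac{|z_k-rz|}{|z_j-rz|\,|z_j-z_k|}\le\frac{C_{Y,W}}{|j-k|^2}.$$
Move every $\delta_j$ to $\delta_k$, a distance of at most $e_j+e_k$. By (3.5), the sum changes by at most $K\cos V(\phi)$. The new grid is equally spaced, and for it the left-hand side is $\log|1-(r\bar z_kz)^n|=O(e^{-Y})$. Lemma 3.1 now gives (3.3).

For (3.4), let $\phi_k$ be the node nearest to $\phi$, so that (3.5) holds with $W=Y$. The derivative of $\log G(r\omega z)-\log G(rz)$ with respect to $\delta_j$ has modulus
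$$\frac{2\pi}n\,\frac{r|\omega-1|}{|z_j-r\omega z|\,|z_j-rz|}\le\frac{C_Y}{(1+|j-k|)^2}.$$
Moving every $\delta_j$ to $s/4$ makes this difference of logarithms zero. Apply (3.5) and exponentiate. ∎

Taking $W=Y$ in (3.3) shows that $|\log\rho_k(\phi_k)|\le C_Y$. Consequently,
$$\rho_k(\phi)\le C_Ye^{(X(\phi)-X(\phi_k))/2},\qquad\big|\max X-\min X-2\log\varrho\big|\le C_Y.\tag{3.6}$$

**Lemma 3.3.** *For $\underline f\in\mathbb C^n$, let $S(\phi)=n^{-1/2}\sum_k|f_k|\rho_k(\phi)\mathcal P_r(\phi-\phi_k)$. Then*
$$\big\langle e^{-2K\cos V}S^2\big\rangle\le\Theta^2\|\underline f\|^2,\qquad\Theta=1+\frac CY+\frac{C_Y}{\sqrt W}.$$

*Proof.* We use Schur's test. If functions $a_k\ge0$ satisfy $n^{-1}\sum_ka_k(\phi)\le\alpha$ and $\langle a_k\rangle\le\alpha$, then $n^{-1/2}\sum_k|f_k|a_k$ has root mean square at most $\alpha\|\underline f\|$. We apply this separately to the near and far terms of $e^{-K\cos V}S$.

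Where $t_k(\phi)\le W$, (3.3) allows us to take $a_k=e^{C/Y}\mathcal P_r(\phi-\phi_k)$. The kernel $\mathcal P_r$ has mean 1 and total variation $O(n/Y)$, and each cell contains one node. So $\alpha=1+O(1/Y)$ is admissible.

Where $t_k(\phi)>W$, put $R=e^{-W/n}$. By (3.1) and (3.6), we may take
$$a_k(\phi)=\frac{C_Y}W\,e^{(X(\phi)-X(\phi_k))/2}\,\mathcal P_R(\phi-\phi_k).$$
Since $|\operatorname{Im}Z|\le\pi/2$, we have $|e^{\pm Z/2}|\le\sqrt2\operatorname{Re}e^{\pm Z/2}$, and the right-hand side is harmonic. This classical device gives
$$\big\langle e^{\pm X/2}\,\mathcal P_R(\phi-\cdot)\big\rangle\le\sqrt2\,\big|e^{\pm Z(rRe^{i\phi})/2}\big|\le C\sqrt W\,e^{\pm X(\phi)/2}.$$
The last step holds because, by (3.2), $Z$ changes by at most $\log(CW)$ between the radii $rR$ and $r$. The integrand varies by a bounded factor on each cell, so the same estimate holds for its average over the nodes. Hence $\alpha=C_Y/\sqrt W$ is admissible for the far terms. ∎

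### 3.2 An upper bound for every quarter grid

**Theorem 3.4.** *For each $\epsilon>0$ there is a constant $C_\epsilon$ such that every quarter grid, of any size $n$, satisfies*
$$\|\mathbf F^{-1}\|\le\Big(\frac{4\sqrt2}{\pi^2}+\epsilon\Big)\log\varrho+C_\epsilon .$$
*Moreover, $\varrho\le Cn$.*

*Proof.* For each fixed $n$, compactness shows that $\|\mathbf F^{-1}\|$ and $\varrho$ are bounded. We may therefore assume $n\ge W$. The bound $\varrho\le Cn$ follows from (3.6) with $Y=5$, because $|X|\le\log n$.

Fix $Y$, $W$ and $0<\eta<\pi/8$. The $O(\cdot)$ terms below may depend on these three numbers only. Let $\underline c$ be a unit vector, and put $p(z)=\sum_{m<n}c_mz^m$, $\underline f=\mathbf F\underline c$ and $\sigma=\|\underline f\|$. We need a lower bound on $\sigma$.

*Step 1: comparing the two sides of the circle.* By partial fractions,
$$U(z):=\frac{p(z)}{G(z)}=\sum_k\frac{\gamma_k}{1-\bar z_kz},\qquad|\gamma_k|=\frac{\sqrt n\,|f_k|}{|G'(z_k)|}.\tag{3.7}$$
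For $z=e^{i\phi}$ this gives $U(rz)-U(z/r)=\sum_k\gamma_k\mathcal P_r(\phi-\phi_k)$, which has modulus at most $e^{-X/2}S$. Since $\prod_k(-\bar z_k)=-e^{-Z(0)}$, we also have
$$G(z/r)=-e^{-Z(0)}(z/r)^n\,\overline{G(rz)}.$$
On the unit circle define
$$g_+(z)=\frac{p(rz)}{E(z)},\qquad g_-(z)=\frac{(z/r)^{-n}p(z/r)}{\overline{E(z)}}.$$
By Lemma 3.1, $U(rz)-U(z/r)=e^{(Z(0)-X)/2}\big(e^{-iV/2}g_++e^{iV/2}g_-\big)$. Therefore
$$|e^{-iV}g_++g_-|\le S.\tag{3.8}$$

*Step 2: an analytic multiplier.* Both $g_+$ and $\overline{g_-}$ extend analytically to the disc, and the latter vanishes at 0. So $\langle\psi g_+\overline{g_-}\rangle=0$ for every bounded analytic $\psi$. With $\mu=e^{-2K\cos V}$, Lemma 3.3 and (3.8) give
$$\Theta^2\sigma^2\ge\big\langle\mu(|g_+|^2+|g_-|^2)\big\rangle+2\operatorname{Re}\big\langle(\mu e^{-iV}-\psi)g_+\overline{g_-}\big\rangle .$$
Use $2|g_+g_-|\le|g_+|^2+|g_-|^2$, and then $\mu-y\ge(\mu^2-y^2)/(2\mu)$ with $y=|\mu e^{-iV}-\psi|$. The result is
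$$\Theta^2\sigma^2\ge\big\langle\Psi\,(|g_+|^2+|g_-|^2)\big\rangle,\qquad\Psi=\operatorname{Re}(e^{iV}\psi)-\frac{|\psi|^2}{2\mu}.$$

Let $\Lambda\ge\max X-\min X$ be large, and set $a=(\frac\pi2-2\eta)/\Lambda$. Choose
$$\psi(z)=\pi a\cot\big(\eta+a(Z(rz)-\min X)\big).$$
Throughout the disc, the argument of the cotangent has real part in $[\eta,\frac\pi2-\eta]$. So $\psi$ is bounded and analytic. On the circle, with $\xi=\eta+a(X-\min X)$,
$$\psi=\pi a\big(\cot\xi-iaV\csc^2\xi+O(a^2)\big).$$
For $|V|\le\pi/2$, convexity of the tangent gives $|V|\ge\frac\pi2\tan\frac{|V|}2$, and hence $V\sin V\ge\frac\pi2(1-\cos V)$. Thus
$$\Psi\ge\pi a\cos V\cot\xi+\frac{\pi^2a^2}2\Big[(1-\cos V)\csc^2\xi-e^{2K\cos V}\cot^2\xi\Big]-O(a^3).$$
The square bracket is $1-O(\cos V)$, and $\cot\xi\ge\eta$. For sufficiently small $a$ we conclude that
$$\Theta^2\sigma^2\ge\frac{\pi^2a^2}2\big(1-O(a)\big)\big\langle|g_+|^2+|g_-|^2\big\rangle+\eta a\big\langle|g_+|^2\cos V\big\rangle.\tag{3.9}$$

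*Step 3: recovering the norm of $\underline c$.* Suppose that $\sigma\le\pi a$. We show that $\underline c$ is then concentrated near $m=0$ and $m=n$. Write
$$p(r\omega z)-p(rz)=G(r\omega z)\big(U(r\omega z)-U(rz)\big)+p(rz)\Big(\frac{G(r\omega z)}{G(rz)}-1\Big).$$
By (3.7), $|U(r\omega z)-U(rz)|\le C\sum_k|\gamma_k|\mathcal P_r(\phi-\phi_k)$. Lemma 3.1 and (3.4) therefore give
$$|p(r\omega z)-p(rz)|\le C_Y\big(S+|g_+|\cos V\big).$$
Now $\langle S^2\rangle=O(\sigma^2)$ by Lemma 3.3, and $\langle|g_+|^2\cos V\rangle=O(\sigma^2/a)$ by (3.9). As $r^m\ge e^{-Y}$, Parseval's identity yields
$$\sum_m|c_m|^2|\omega^m-1|^2=O(\sigma^2/a)=O(a).$$
Since $|\omega^m-1|\ge4\min(m,n-m)/n$, we have $r^{2m}+r^{2(n-m)}\ge1-\frac Y2|\omega^m-1|$. By Lemma 3.1 and the Cauchy–Schwarz inequality,
$$\big\langle|g_+|^2+|g_-|^2\big\rangle\ge e^{-C/Y}\sum_m|c_m|^2\big(r^{2m}+r^{2(n-m)}\big)\ge e^{-C/Y}\big(1-O(\sqrt a)\big).$$

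*Step 4: choosing the parameters.* Substituting the last estimate into (3.9) gives
$$\frac1\sigma\le\frac{\sqrt2\,\Lambda}{\pi(\frac\pi2-2\eta)}\,\Theta\,e^{C/Y}\big(1+O(\Lambda^{-1/2})\big).$$
This also holds when $\sigma>\pi a$. Choose $\eta$ small, then $Y$ large, then $W$ large, and finally $\Lambda_0$ large. The right-hand side is then at most $(2\sqrt2/\pi^2+\epsilon/2)\Lambda$ whenever $\Lambda\ge\Lambda_0$. By (3.6), we may take $\Lambda=2\log\varrho+C_Y+\Lambda_0$. ∎

### 3.3 A grid that attains the bound

To reach the worst case, we move one block of nodes to the right and all the others to the left. This brings in the Cauchy–Toeplitz matrix
$$\mathbf C_M=\Big(\frac1{\pi(j-k+\frac12)}\Big)_{j,k=0}^{M-1}.$$
Its logarithmic ill-conditioning is known; see Tyrtyshnikov (1992). We need a lower bound with the right constant, so we include a proof.

Write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Up to the signs of its rows and columns, $\mathbf C_M$ is a block of the orthogonal matrix $(\operatorname{sinc}(j-k+\frac12))_{j,k\in\mathbb Z}$. In particular $\|\mathbf C_M\|\le1$.

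**Lemma 3.5.** *As $M\to\infty$, $\;\|\mathbf C_M^{-1}\|\ge(4/\pi^2-o(1))\log M$.*

*Proof.* The formula for the inverse of a Cauchy matrix gives
$$(\mathbf C_M^{-1})_{kj}=\frac{a_kb_j}{\pi(j-k+\frac12)},\qquad b_j=\frac{\Gamma(j+\frac32)\Gamma(M-j-\frac12)}{j!\,(M-1-j)!},\qquad a_k=b_{M-1-k}.$$
The $b_j$ increase, and log-convexity of $\Gamma$ gives $a_kb_{k-1}\le1\le a_kb_k$. Hence $\mathbf R=\mathbf C_M^{-1}-\mathbf C_M^T$ has non-negative entries. It suffices to bound $\|\mathbf R\|$ from below.

Put
$$y_j=\frac{j+\frac12}M,\qquad u_j=\log\frac{y_j}{1-y_j},\qquad h_j=\frac1{My_j(1-y_j)},\qquad H=\log\frac M{\log M}.$$
Then $j-k=2\sinh((u_j-u_k)/2)/\sqrt{h_jh_k}$. Uniformly for $|u_j|\le H$, we have $b_j\sim e^{u_j/2}$, $a_j\sim e^{-u_j/2}$ and $u_{j+1}-u_j\sim h_j\to0$. For indices in this range with $u_j-u_k\ge\log\log M$, it follows that $\mathbf R_{kj}\sim\sqrt{h_jh_k}/\pi$ uniformly.

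Let $\vartheta(u)=\pi(u+H)/(4H)$. Test $\mathbf R$ on the left and right with the non-negative vectors $(\sqrt{h_k}\cos\vartheta(u_k))$ and $(\sqrt{h_j}\sin\vartheta(u_j))$, supported on this range. Each has squared norm $(1+o(1))H$. Discarding all other entries of $\mathbf R$, we find that the bilinear form is at least
$$\frac{1-o(1)}\pi\iint_{-H<u<u'<H}\cos\vartheta(u)\sin\vartheta(u')\,du\,du'=(1-o(1))\frac{4H^2}{\pi^2}.\qquad∎$$

**Theorem 3.6.** *Taking the maximum over all quarter grids, and over all grids (1.1) with $|\delta_k|\le1/4$, respectively,*
$$\max\|\mathbf F^{-1}\|=\Big(\frac{4\sqrt2}{\pi^2}+o(1)\Big)\log n,\qquad\max\|\widehat{\mathbf T}(\underline x)^{-1}\|=\Big(\frac{4\sqrt2}{\pi^2}+o(1)\Big)\log N .$$

*Proof.* The upper bound for $\mathbf F$ is contained in Theorem 3.4. For a grid (1.1), write $x_k=\cos\theta_k$. The angles $\pm\theta_k$ form a rotated quarter grid with $n=2N$. The polynomial $e^{iN\theta}\sum_mc_m\cos m\theta$ in $e^{i\theta}$ has mean square at least $\frac12\|\underline c\|^2$ on the circle, and mean square $\frac12\|\widehat{\mathbf T}(\underline x)\underline c\|^2$ on this grid. So $\|\widehat{\mathbf T}(\underline x)^{-1}\|\le\|\mathbf F^{-1}\|$, which gives the second upper bound.

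For the lower bounds, write $N$ for the size in either case. Let $M'=\lfloor N/\log^3N\rfloor$ and $M=\lfloor M'/\log^3N\rfloor$. Set $\lambda_k=k+\frac14$ for $0\le k<M$, and $\lambda_k=k-\frac14$ for all other integers $k$. After reordering,
$$\big(\operatorname{sinc}(\lambda_j-\lambda_k)\big)_{|j|,|k|\le M'}=\begin{pmatrix}I&\mathbf B\\\mathbf B^T&I\end{pmatrix}.\tag{3.10}$$
Here $\mathbf B_{jk}=\operatorname{sinc}(j-k+\frac12)$, with $j$ inside the block and $k$ outside it.

The rows of the infinite matrix $(\operatorname{sinc}(j-k+\frac12))$ are orthonormal. The entries with $0\le j<M$ and $|k|>M'$ have squares summing to $O(M/M')$. Hence
$$\|\mathbf B\|^2\ge1-\|\mathbf C_M^{-1}\|^{-2}-O(M/M').$$
By Lemma 3.5, the smallest eigenvalue of (3.10) satisfies
$$1-\|\mathbf B\|\le\frac{\pi^4+o(1)}{32\log^2N}.\tag{3.11}$$

Now take $\delta_{\lfloor N/2\rfloor+k}=\lambda_k-k$. Consider the principal submatrices of $\mathbf F\mathbf F^*$ and $\widehat{\mathbf T}(\underline x)\widehat{\mathbf T}(\underline x)^T$ that correspond to $|k|\le M'$, and write $t=\lambda_j-\lambda_k$. After a diagonal unitary similarity, the first has entries
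$$\frac{\sin\pi t}{N\sin(\pi t/N)}=\operatorname{sinc}t+O(1/N).$$
With $\theta$ and $\theta'$ the two angles involved, the second has entries
$$\frac1N\sum_{m<N}\Big(\cos\frac{m\pi t}N+\cos m(\theta+\theta')\Big)=\operatorname{sinc}t+O(1/N),$$
because $\theta+\theta'=\pi+o(1)$. Both submatrices are thus within $O(M'/N)=O(\log^{-3}N)$ of (3.10) in norm. By interlacing, the bound in (3.11) also holds for the smallest squared singular value of $\mathbf F$ and of $\widehat{\mathbf T}(\underline x)$. ∎

**Remark 3.7.** The Legendre grid lies just outside the hypothesis of Theorem 3.4, since $\delta_0\to j_{0,1}/\pi-\frac12=0.265\ldots$, where $j_{0,1}$ is the first zero of the Bessel function $J_0$. It nevertheless obeys the same law with equality. For the angles $\pm\theta_k^{leg}$, the numbers $|G'(z_k)|$ are proportional to $w_k^{-1/2}$, so $\varrho\asymp\sqrt N$ by Lemma 2.1. Corollary 2.8 can therefore be written as
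$$\|\widehat{\mathbf T}(\underline x^{leg})^{-1}\|=\frac{4\sqrt2}{\pi^2}\log\varrho+O(1).$$

## Conclusion

Moving from a Chebyshev grid to a Legendre grid raises the condition number of the cosine transform from $\sqrt2$ to $(4/\pi^2)\log N+O(1)$. The loss is mild: the leading term grows by less than one for each tenfold increase in $N$, and only $O(\log N)$ normalized singular values fall below any fixed level less than one. Among all grids displaced by at most a quarter of the spacing, the largest norm of the inverse is asymptotically twice that of the Legendre grid. We have not determined the $O(1)$ term in the condition number, or whether the error in Theorem 3.6 is bounded.
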